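\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{{\mathcal F}}

\title{Universal set families for nonnegative \\ submodular functions via radix sort}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A family $\cF \subset 2^{[n]}$ is universal with factor $c$ if every nonnegative submodular function on $2^{[n]}$ reaches $c$ times its maximum somewhere in $\cF$. Chekuri, Ueltzen and Vondr\'ak obtained the factor $\frac{\log_2\log_2 n}{10\log_2 n}$ with $n^{o(1)}$ sets, and the factor $\frac{1}{2\lceil\log_2 n\rceil}$ with $2\lceil\log_2 n\rceil$ sets.

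We give one short, elementary proof of both results, with the same constants. We radix sort the ground set and follow the marginal values of its elements. The sort forgets the initial ordering, while the change in the marginal values is bounded by a sum that telescopes. Submodularity is used once.
\end{abstract}

\section{Introduction}

Many optimization problems ask for a subset of a finite set $V$ that maximizes a set function, with no further constraint. Max Cut is of this kind, and so is its directed version. Their objective functions have the following property.

\begin{definition}
A function $f:2^V\to\R$ is called submodular when its marginal values diminish:
$$ f(P\cup\{v\})-f(P) \geq f(Q\cup\{v\})-f(Q) \qquad \text{whenever } P\subset Q\subset V \text{ and } v\in V\setminus Q. $$
\end{definition}

For nonnegative submodular $f$, adaptive value queries find a set worth half of the maximum in polynomial time \cite{BFNS}. A uniformly random set is worth at least a quarter of the maximum in expectation \cite{FMV}. Chekuri, Ueltzen and Vondr\'ak \cite{CUV} studied what remains when both adaptivity and randomness are taken away:

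\medskip
{\em How much of the maximum is guaranteed by a short list of sets, fixed before $f$ is known?}
\medskip

We say that $\cF\subset 2^{[n]}$ is \emph{universal with factor $c$} if every submodular $f:2^{[n]}\to\R_{\geq0}$ satisfies
$$ \max_{S\in\cF} f(S) \geq c\cdot\max_{A\subset[n]} f(A). $$

\subsection{Our results}

We give a new proof of the main result of \cite{CUV}, which consists of the two bounds below. The lower bounds in that paper, and its results on other classes of functions, are separate and are not reproved here.

\begin{theorem}[{\cite[Theorem 1.2]{CUV}}]\label{thm:log}
For each $n\geq2$, some family of at most $2\lceil\log_2 n\rceil$ subsets of $[n]$ is universal with factor $\frac{1}{2\lceil\log_2 n\rceil}$.
\end{theorem}

\begin{theorem}[{\cite[Theorem 1.3]{CUV}}]\label{thm:loglog}
For each $n\geq2$, some family of $n^{o(1)}$ subsets of $[n]$ is universal with factor $\frac{\log_2\log_2 n}{10\log_2 n}$.
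\end{theorem}

The families are those of \cite{CUV}: write the elements as strings of $d$ digits in base $r$, and take the sets whose membership depends on a single digit.

\paragraph{A proof by sorting.}
An ordering of $V$ gives each element a weight, its marginal value with respect to its predecessors. Moving a set $S$ to the front transfers weight from $V\setminus S$ to $S$, and the amount transferred is known exactly. We use such moves to radix sort two orderings, one beginning with a set $A$ and the other with its complement. The orderings end up equal, so $f(A)$ can be large only if much weight is transferred. But one pass of the sort transfers at most $2\max_{S\in\cF}f(S)$ in expectation, and there are $d$ passes.

The proof in \cite{CUV} first reduces to symmetric functions. It then restricts the function to subsets and symmetrizes it again, proves a two-sided estimate for these restrictions, and runs an induction over tuples of $\sigma$-algebras. Sorting replaces all of these steps, and neither the function nor the ground set ever changes. The inequality that we reach (Lemma~\ref{lem:sort}) is equivalent to \cite[Lemma 2.8]{CUV}, whose proof also handles one layer at a time. Our contribution is the argument, which is complete in Section~\ref{sec:main} and uses no outside result.

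\paragraph{Separating pairs many times.}
Appendix~\ref{sec:app} is a supplement that the proofs above do not need. It shows by a Gaussian argument that $O(\log n)$ sets already give the factor $\Omega(1/\sqrt{\log n})$. This answers the question on pairwise independence at the end of \cite{CUV} for distributions whose support is closed under complements.

\subsection{Other related work}

Up to a constant factor, Theorem~\ref{thm:log} goes back to circuit complexity. Razborov \cite{Razborov} proved that a submodular complexity measure on Boolean functions of $d$ variables, bounded by $1$ on the literals, is $O(d)$ everywhere; see also \cite{RZ}. He bounds the measure of a random function by induction on $d$, and then compares an arbitrary function with a random one. That result concerns binary digits and does not give Theorem~\ref{thm:loglog}.

Adamczyk, Ueltzen and Vondr\'ak \cite{AUV} have since reached the optimal factor $\frac14-\varepsilon$ with $n^{O(\varepsilon^{-2}\log(1/\varepsilon))}$ sets, using nearly orthogonal vectors, a Gaussian comparison inequality and a discretization. Their families have polynomial size, so their theorem does not contain the two above. Randomized non-adaptive algorithms that may output a set they have not queried are studied in \cite{GGPS}.

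Our proof combines three known ideas. The weights are the greedy vectors of Edmonds \cite{Edmonds}. The nested sets $X\subset Y$ and the potential $f(X)+f(Y)$ come from the double greedy algorithm of Buchbinder, Feldman, Naor and Schwartz \cite{BFNS}, which we run with fair coins. The fact that moving sets to the front erases the initial ordering underlies both radix sort and the analysis of inverse riffle shuffles \cite{AD}.

\section{Universal sets from sorting}\label{sec:main}

Fix a submodular function $f:2^V\to\R_{\geq0}$ with $|V|=n$, and write $b=f(\emptyset)+f(V)$.

\subsection{Marginal values along an ordering}

Given an ordering $\pi$ of $V$, the \emph{weight} of $v\in V$ is $w_\pi(v)=f(P\cup\{v\})-f(P)$, where $P$ is the set of elements that precede $v$. Define
$$ f_\pi(A)=f(\emptyset)+\sum_{v\in A}w_\pi(v). $$
If $A$ is a prefix of $\pi$, the sum telescopes and $f_\pi(A)=f(A)$. In particular, the total weight is $f(V)-f(\emptyset)$ for every ordering.

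\begin{definition}
To \emph{promote} a set $S$ in $\pi$ is to move its elements to the front, keeping the relative order within $S$ and within $V\setminus S$. The \emph{cost} of this promotion is $f(S)-f_\pi(S)$.
\end{definition}

\begin{lemma}\label{lem:move}
For every $A\subset V$, a promotion decreases $f_\pi(A)$ by at most its cost.
\end{lemma}

\begin{proof}
When $S$ is promoted, its elements can only lose predecessors, and the other elements can only gain them. By submodularity, weights can only rise in $S$ and can only fall outside $S$. The total weight is unchanged, so the total fall equals the total rise. Since $S$ becomes a prefix, the total rise is $f(S)-f_\pi(S)$.
\end{proof}

\subsection{A randomized radix sort}

\begin{lemma}\label{lem:sort}
Suppose that $V\subset[r]^d$, and let $R_i=\{v\in V: v_i\in J\}$ for a uniformly random $J\subset[r]$. Then every $A\subset V$ satisfies
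$$ f(A)+f(V\setminus A)\leq b+2C, \qquad\text{where}\quad C=\sum_{i=1}^d\bigl(2\,\E[f(R_i)]-b\bigr). $$
\end{lemma}

\begin{proof}
Start from any ordering and make $d$ passes. Pass $i$ begins with $X=\emptyset$ and $Y=V$. For $j=1,\ldots,r$, it takes the layer $B=\{v\in V:v_i=j\}$ and tosses a fair coin:
\begin{itemize}
\item on heads, it replaces $X$ by $X\cup B$ and promotes the new $X$;
\item on tails, it replaces $Y$ by $Y\setminus B$ and promotes the new $Y$.
\end{itemize}
Throughout the pass, $X\subset Y$ are prefixes of the current ordering and $Y\setminus X$ consists of the unprocessed layers. Indeed, a step just moves $B$ to the front or to the back of the segment $Y\setminus X$.

\smallskip
\emph{The expected total cost is $C$.}
Consider a step with current ordering $\pi$. The weight of $B$ cancels in $f_\pi(X\cup B)+f_\pi(Y\setminus B)$, leaving $f_\pi(X)+f_\pi(Y)=f(X)+f(Y)$. Given the earlier coins, the expected cost of the step is therefore
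$$ \tfrac12\bigl(f(X\cup B)-f(X)\bigr)+\tfrac12\bigl(f(Y\setminus B)-f(Y)\bigr). $$
This is exactly the expected increase of $f(X)+f(Y)$. Pass $i$ starts with $f(X)+f(Y)=b$ and ends with $X=Y$ distributed as $R_i$, so its expected cost is $2\,\E[f(R_i)]-b$.

\smallskip
\emph{The final ordering $\tau$ depends only on the coins.}
Take distinct $u,v\in V$, say with $u_i<v_i$. When pass $i$ processes the layer of $u$, the promoted set contains exactly one of $u$ and $v$. The last promoted set with this property decides their order in $\tau$, and the promoted sets depend only on the coins.

\smallskip
Now sort twice with the same coins, once from an ordering with prefix $A$ and once from an ordering with prefix $V\setminus A$. By Lemma~\ref{lem:move},
$$ f(A)\leq\E[f_\tau(A)]+C \qquad\text{and}\qquad f(V\setminus A)\leq\E[f_\tau(V\setminus A)]+C. $$
Add the two inequalities and use $f_\tau(A)+f_\tau(V\setminus A)=b$.
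\end{proof}

\subsection{The logarithmic family}

\begin{proof}[Proof of Theorem~\ref{thm:log}]
Let $d=\lceil\log_2n\rceil$ and embed $V$ in $[2]^d$. Let $\cF$ consist of the $d$ sets $S_i=\{v\in V:v_i=1\}$ and their complements. Here $4\,\E[f(R_i)]=f(S_i)+f(V\setminus S_i)+b$. As $f\geq0$, Lemma~\ref{lem:sort} gives, for every $A\subset V$,
\[ f(A)\leq\sum_{i=1}^d\bigl(f(S_i)+f(V\setminus S_i)\bigr)-(d-1)b\leq2d\max_{S\in\cF}f(S). \qedhere \]
\end{proof}

\subsection{The subpolynomial family}

\begin{proof}[Proof of Theorem~\ref{thm:loglog}]
For positive integers $r,d$ with $r^d\geq n$, embed $V$ in $[r]^d$. Let $\cF$ consist of the sets $\{v\in V:v_i\in J\}$ with $i\in[d]$ and $J\subset[r]$, so $|\cF|\leq d2^r$. Since $R_i\in\cF$ and $f\geq0$, Lemma~\ref{lem:sort} gives, for every $A\subset V$,
\begin{equation}\label{eq:tradeoff}
f(A)\leq f(A)+f(V\setminus A)\leq4d\max_{S\in\cF}f(S).
\end{equation}
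For $n=2$ the claimed factor is $0$. For $n\geq3$, put $t=\log_2n/\log_2\log_2n>1$ and choose $d=\lfloor5t/2\rfloor$ and $r=\lceil n^{1/d}\rceil$. Then $4d\leq10t$, which gives the claimed factor. Also $d\geq3t/2$ and $n^{1/t}=\log_2n$, so $r\leq\lceil(\log_2n)^{2/3}\rceil$ and $|\cF|\leq d2^r=n^{o(1)}$.
\end{proof}

\begin{remark}
If $f(A)=f(V\setminus A)$, then \eqref{eq:tradeoff} reads $f(A)\leq2d\max_{S\in\cF}f(S)$. This recovers \cite[Theorem 2.9]{CUV} for all $r$ and $d$, and with it the whole trade-off between size and factor given there.
\end{remark}

\section{Conclusions}

Both bounds of \cite{CUV} amount to counting the passes of a radix sort. The sort needs each pair of elements to be separated once, and gains nothing if it is separated more often. It would be interesting to know whether a finite sorting argument can exploit repeated separation, and so replace the Gaussian comparisons in Appendix~\ref{sec:app} and in \cite{AUV}.

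\paragraph{AI use statement:} This note, including its proofs, was produced by an AI system.

\appendix

\section{A matching bound for pairwise independent distributions}\label{sec:app}

Keep the notation of Section~\ref{sec:main}, and put $\kappa(S)=f(S)+f(V\setminus S)-b$. A set \emph{separates} two elements if it contains exactly one of them. The argument below is the interpolation proof of the Sudakov--Fernique inequality (see \cite{Chatterjee}), applied to the Lov\'asz extension. The idea of using Gaussian comparison for universal families is due to \cite{AUV}.

\begin{theorem}\label{thm:gauss}
Let $k>0$. If every pair of distinct elements is separated by at least $k$ of the sets $S_1,\ldots,S_d$, then $\sqrt{k}\,\kappa(A)\leq\sum_{i=1}^d\kappa(S_i)$ for every $A\subset V$.
\end{theorem}

\begin{proof}
For $x\in\R^V$ let $h(x)=\max_\pi\langle w_\pi,x\rangle$. This function is Lipschitz, subadditive and positively homogeneous. Edmonds' greedy theorem \cite{Edmonds} states that the maximum is attained by any $\pi$ that lists $V$ in nonincreasing order of $x$. Hence $h(1_S)+h(-1_S)=\kappa(S)$, and a standard Gaussian $\xi$ satisfies $\E[h(\xi1_S)]=\kappa(S)/\sqrt{2\pi}$.

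If $x$ has distinct coordinates, then $\nabla h(x)=w_\pi$ for that ordering $\pi$. So $\sum_u\partial_uh$ is constant, and by submodularity $\partial_uh$ is nonincreasing in $x_v$ for $v\neq u$. Let $g$ be the convolution of $h$ with a smooth, compactly supported probability density. Its Hessian $H=H(x)$ is bounded and symmetric, with zero row sums and nonpositive off-diagonal entries. Thus $1_S^TH1_S=\sum_{u\in S,\,v\notin S}|H_{uv}|$, and the hypothesis gives
$$ \sum_{i=1}^d1_{S_i}^TH1_{S_i}\geq k\,1_A^TH1_A. $$
Take independent standard Gaussians $\xi_0,\ldots,\xi_d$, and set $Z_t=\sqrt{(1-t)k}\,\xi_01_A+\sqrt t\,\sum_{i=1}^d\xi_i1_{S_i}$. For $0<t<1$, Gaussian integration by parts yields
$$ \frac{\mathrm d}{\mathrm dt}\E[g(Z_t)]=\frac12\,\E\Bigl[\sum_{i=1}^d1_{S_i}^TH(Z_t)1_{S_i}-k\,1_A^TH(Z_t)1_A\Bigr]\geq0. $$
As the support of the density shrinks to the origin, $g\to h$ uniformly. Therefore
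\[ \frac{\sqrt k\,\kappa(A)}{\sqrt{2\pi}}=\E[h(Z_0)]\leq\E[h(Z_1)]\leq\sum_{i=1}^d\E[h(\xi_i1_{S_i})]=\sum_{i=1}^d\frac{\kappa(S_i)}{\sqrt{2\pi}}. \qedhere \]
\end{proof}

\begin{corollary}
Let $n\geq2$ and $d=\lceil16\ln n\rceil$. Consider a random subset of $[n]$ whose membership indicators are unbiased and pairwise independent. Its support contains sets $S_1,\ldots,S_d$ which, together with their complements, form a universal family with factor $\frac1{4\sqrt d}$.
\end{corollary}

\begin{proof}
Draw $d$ independent samples. Each separates a given pair with probability $\frac12$. By Hoeffding's inequality, the probability that fewer than $d/4$ of them do so is at most $e^{-d/8}\leq n^{-2}$. So some outcome satisfies the hypothesis of Theorem~\ref{thm:gauss} with $k=d/4$. If $M$ is the largest value of $f$ on these sets and their complements, then $f(A)\leq b+\kappa(A)\leq b+2\sqrt d\,(2M-b)\leq4\sqrt d\,M$.
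\end{proof}

The order $1/\sqrt{\log n}$ in this corollary cannot be improved, by the symmetric example in \cite[Theorem 1.5]{CUV}.

\end{document}
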